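# Why Do Identical Prefix Slots Suffice? A One-Slot Proof of the Capped Test for Frozen Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the best norm-capped prefix at a frozen attention head come from a cone program? Mondal and Shihab (2026) prove that, at a common query, the attainable masses and numerators of an $m$-slot prefix form a truncated second-order cone, that identical slots realize all of it, and that the optimal error is attained. We obtain the full theorem from one observation: the contributions of a *single* slot form a convex set, so adding $m$ of them only dilates that set. The proof needs no separate necessity and sufficiency estimates, no norm computation for the reconstructed prefix, and no second argument for a zero query. Independently, we shorten the proof of their bound for unequal queries and find its optimal query coefficient.

## 1 Introduction

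A prefix (Li and Liang, 2021) adds keys and values to an attention head, while a low-rank adapter (Hu et al., 2022) edits its weights. Mondal and Shihab (2026) ask when one shared prefix can reproduce a given adapter. Their main result, the exact resource-capped test of their title, is their Theorem 6. It settles the question when all inputs share a query and the prefix obeys norm caps.

Their proof, the only one we know, treats all $m$ slots together. It bounds the total mass and numerator, proposes a prefix for each pair within those bounds, and verifies its caps and totals. It then handles the zero query separately. Convexity enters only after the attainable set has been found.

We use convexity first, which reduces the problem to one slot, where the attainable set can be read off. Our contributions are:

- **A one-slot proof.** Every assertion of the capped theorem follows from the identity $\mathcal A_1+\dots+\mathcal A_1=m\mathcal A_1$ and a routine compactness step. The same argument shows that identical slots suffice under other constraints on keys and values (Section 4).
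- **A sharp bound for unequal queries.** Treating the content as one more slot proves the near-fiber bound, their Theorem 4, from one derivative formula. It also lowers the query coefficient from a sum of two terms to their maximum (Section 5). The main proof does not use this result.

## 2 Related work

The interface, the statement of Theorem 1, and its reconstruction formula are due to Mondal and Shihab (2026). The splitting of attention into content and prefix parts appears earlier in He et al. (2022) and Petrov et al. (2024). Zweiger et al. (2026) use the same splitting to compact a cache by matching its attention mass and output.

Closest to our averaging step is KeepKV (Tian et al., 2025). It replaces several cache entries by one entry counted with multiplicity, preserving the output at the current query. Its merged value and logit are the ones that appear below. That merging result imposes no norm caps and does not describe the attainable set.

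The convex geometry is classical. Repeated sums of a convex set are its dilates (Rockafellar, 1970, Theorem 3.2), and clearing a positive denominator is standard in quasiconvex optimization (Boyd and Vandenberghe, 2004). Bounding sensitivity through the softmax Jacobian is also standard; see, for example, Nair (2025). We claim only the shorter arguments built from these tools and the sharp coefficient in Theorem 2. No lemma of Mondal and Shihab is assumed.

## 3 The frozen head and its prefix

Fix one softmax head and a readout position. An input $X$ supplies a query $q\in\mathbb R^{d_k}$, keys $k_i\in\mathbb R^{d_k}$, and values $v_i\in\mathbb R^{d_v}$. Its partition, numerator, and frozen output are

$$
Z_X=\sum_i e^{q^\top k_i/\sqrt{d_k}}>0,\qquad
N_X=\sum_i e^{q^\top k_i/\sqrt{d_k}}v_i,\qquad
h_X=N_X/Z_X .
$$

A *slot* is a freely chosen pair $(\kappa,\nu)\in\mathbb R^{d_k}\times\mathbb R^{d_v}$. At query $q$, its *logit* is $q^\top\kappa/\sqrt{d_k}$ and its *contribution* is the vector $e^{q^\top\kappa/\sqrt{d_k}}(1,\nu)$. A prefix $S$ is a list of $m\ge1$ slots shared by all inputs. Its *aggregate* is the sum of their contributions, and this determines the prefixed output:

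$$
\bigl(Z_S(q),N_S(q)\bigr)=\sum_{t=1}^m e^{q^\top\kappa_t/\sqrt{d_k}}(1,\nu_t),
\qquad
h_{S,X}=\frac{N_X+N_S(q)}{Z_X+Z_S(q)} .
\tag{1}
$$

All norms are Euclidean. Given $K,V\ge0$, a slot is *capped* if $\|\kappa\|\le K$ and $\|\nu\|\le V$. A prefix is capped if all its slots are.

A target is any map $T$ from a finite nonempty input domain $\mathcal D$ to $\mathbb R^{d_v}$, such as the output of an adapted head. For a linear map $G$ on $\mathbb R^{d_v}$, of any rank, the *projected error* of $S$ is

$$
\max_{X\in\mathcal D}\bigl\|G[h_{S,X}-T(X)]\bigr\| .
$$

A second-order-cone program (SOCP) has finitely many constraints, each of which is linear or bounds the norm of an affine function by an affine function.

## 4 One slot determines every prefix length

### 4.1 The capped test

**Theorem 1 (Capped aggregate characterization; Mondal and Shihab, 2026, Theorem 6).** *Suppose all inputs in $\mathcal D$ have the same query $q_0$, possibly zero. Fix $m\ge1$ and $K,V\ge0$, and put $L=K\|q_0\|/\sqrt{d_k}$.*

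*(i) The aggregates at $q_0$ of capped prefixes with exactly $m$ slots form the set*

$$
\mathcal A_m=\{(a,b):\ me^{-L}\le a\le me^{L},\ \ \|b\|\le Va\}.
\tag{2}
$$

*In particular, $a=m$ when $q_0=0$.*

*(ii) Each $(a,b)\in\mathcal A_m$ is the aggregate of $m$ copies of the capped slot*

$$
\kappa=\frac{\sqrt{d_k}\,\log(a/m)}{\|q_0\|^2}\,q_0,\qquad \nu=\frac ba,
\tag{3}
$$

*where $\kappa$ is read as $0$ when $q_0=0$.*

*(iii) For every $T$ and $G$, the projected error attains a minimum over these prefixes. That minimum is the least $\epsilon\ge0$ for which the system*

$$
(a,b)\in\mathcal A_m,\qquad
\bigl\|G[N_X+b-(Z_X+a)T(X)]\bigr\|\le\epsilon(Z_X+a)\quad(X\in\mathcal D)
\tag{4}
$$

*has a solution. For each fixed $\epsilon$, the system is an SOCP.*

*Proof.* (i) The logit is a linear form in the key, and it maps the ball $\|\kappa\|\le K$ onto $[-L,L]$. The value is chosen independently, so the contributions of one capped slot form the set

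$$
\{(w,w\nu):\ e^{-L}\le w\le e^{L},\ \|\nu\|\le V\}=\mathcal A_1 .
$$

This is a convex cone cut by a slab, so it is convex. A sum of $m$ of its points is therefore also the sum of $m$ copies of one of its points, their mean. Hence the aggregates form

$$
\mathcal A_1+\dots+\mathcal A_1=m\mathcal A_1=\mathcal A_m .
$$

(ii) By (i), some capped slot contributes $(a,b)/m$. Its logit is $\log(a/m)$ and its value is $b/a$. Projecting its key orthogonally onto $\operatorname{span}\{q_0\}$ preserves the logit and the cap, and gives (3).

(iii) The output on $X$ is $(N_X+b)/(Z_X+a)$, whose denominator is positive. The error is thus continuous on the nonempty compact set $\mathcal A_m$ and attains a minimum there. Clearing denominators turns "the error is at most $\epsilon$" into (4). At fixed $\epsilon$, every constraint in (2) and (4) has SOCP form. ∎

### 4.2 What convexity replaces

Table 1 compares the two proofs. Part (iii) is the same routine step in both, and the saving lies in the attention-specific parts (i) and (ii).

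*Table 1: The two proofs of Theorem 1.*

| Step | Mondal and Shihab, Appendix F.1 | Section 4.1 |
|---|---|---|
| Aggregates lie in $\mathcal A_m$ | Sum the mass bounds, then estimate the weighted sum of values | Dilate the convex one-slot set |
| All of $\mathcal A_m$ is attained | Propose (3), compute its key and value norms, and check its aggregate | The same set equality |
| Reconstruction formula | Needed in advance to prove attainability | Read off afterwards |
| Zero query | Argue both inclusions again | Included in the general argument |

Part (i) uses only two properties of the caps: the logits fill an interval, and the values fill a convex set. Identical slots therefore suffice whenever keys range over a connected set and values range independently over a convex set. Indeed, the one-slot set is then the cone over the value set with its mass restricted to an interval, and this is convex. Keys constrained to a sphere in dimension $d_k\ge2$ are an example. A proof through (3) does not cover them, because that key generally lies off the sphere.

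The common query cannot be dropped. Take a scalar head with query weight $1$, zero key and value weights, and one-token inputs $x=\pm1$. Then $q=\pm1$, $Z_X=1$, and $N_X=0$. For $K,V>0$, the slots $(K,V)$ and $(-K,-V)$ give outputs $\pm\eta$, where

$$
\eta=\frac{2V\sinh K}{1+2\cosh K}>0 .
$$

They exactly reproduce the adapter that changes the value weight to $\eta$. Identical slots cannot give outputs of opposite signs, so their error is at least $\eta$ at every length.

## 5 Unequal queries and a sharp error floor

For inputs with different queries, Mondal and Shihab bound how far any capped prefix can separate their outputs. That bound also has a shorter proof.

**Theorem 2 (Sharp near-fiber bound).** *Let $X,X'$ have queries $q,q'$ and satisfy $\|h_X\|,\|h_{X'}\|\le H$. Put $C=\max\{V,(H+V)/4\}$ and*

$$
\omega=\|h_X-h_{X'}\|+\frac{H+V}{4}\,|\log Z_X-\log Z_{X'}|+\frac{CK}{\sqrt{d_k}}\|q-q'\| .
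\tag{5}
$$

*Every capped prefix, whatever its length, satisfies $\|h_{S,X}-h_{S,X'}\|\le\omega$. It therefore misses the target on one of the two inputs by at least*

$$
\tfrac12\max\{0,\ \|T(X)-T(X')\|-\omega\}.
$$

*In the bound on $\|h_{S,X}-h_{S,X'}\|$, no smaller constant depending only on $H$ and $V$ can replace $C$.*

*Proof sketch.* Regard the content as an extra slot with logit $\log Z_X$ and value $h_X$. The output becomes one softmax average, and one derivative formula controls changes in both the partition and the query. Prefixes with one and two slots show that both terms in $C$ are needed. Appendix A gives the complete proof.

Theorem 4 of Mondal and Shihab has $V+(H+V)/4$ in place of $C$, so it follows from Theorem 2. Their proof combines separate Lipschitz estimates for the log prefix mass, the mean prefix value, and a sigmoid mixing weight. Appendix A needs none of these intermediate functions.

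## 6 Limitations

The original proof of Theorem 1 is already short and elementary, so the simplification is modest in absolute size. The Cauchy–Schwarz and triangle inequalities remain inside two textbook facts that we use: the range of a linear form on a ball and the convexity of a second-order cone. Both theorems concern one head with fixed content states and independent prefix keys and values. We do not revisit the signed value construction or the numerical results of Mondal and Shihab, and nothing here depends on them.

## 7 Discussion and Conclusion

At a common query, slots add their contributions, and the possible contributions of one slot form a convex set. Prefix length therefore only rescales that set. This one fact gives the shape of the attainable region, the sufficiency of identical slots, and the zero-query case. With two queries, distinct slots can already do more than identical ones, so an exact test in that setting must keep track of more than one representative slot.

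## Reproducibility statement

Theorem 1 is proved in full in Section 4.1 and Theorem 2 in Appendix A. No claim relies on numerical computation.

## AI use statement

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## Appendix A. Proof of the sharp near-fiber bound

### A.1 The content as an extra slot

Fix a capped prefix. For any triple $(h,\lambda,q)$ with $\|h\|\le H$, add a slot numbered $0$ with logit $\lambda$ and value $\nu_0=h$. Let $p_0,\dots,p_m$ be the softmax weights of all $m+1$ logits, and set $y=\sum_{t=0}^m p_t\nu_t$. By (1), $y=h_{S,X}$ at the triple $(h_X,\log Z_X,q)$. We pass from the triple of $X$ to that of $X'$ one argument at a time.

Changing $h$ moves $y$ by $p_0\|h_X-h_{X'}\|$, which is at most the first term of (5).

The other two changes affect only logits. If the logits move with velocities $u_t$ and $\bar u=\sum_{t=0}^m p_tu_t$, the quotient rule gives $\dot p_t=p_t(u_t-\bar u)$. Hence

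$$
\|\dot y\|\le Hp_0|u_0-\bar u|+V\sum_{t\ge1}p_t|u_t-\bar u| .
\tag{6}
$$

Moving $\lambda$ at unit speed gives $u=\pm(1,0,\dots,0)$. Then (6) is $(H+V)p_0(1-p_0)\le(H+V)/4$, which integrates to the second term of (5).

If $K=0$, the query has no effect on $y$. Otherwise, move from $q$ to $q'$ along a segment at speed $\sqrt{d_k}/K$, which takes time $K\|q-q'\|/\sqrt{d_k}$. Now $u_0=0$ and $|u_t|\le1$, so $s=|\bar u|$ satisfies $s\le1-p_0$. Expanding $(1\mp u_t)(1\pm\bar u)\ge0$ gives $|u_t-\bar u|\le1-u_t\bar u$. Since $\sum_{t\ge1}p_tu_t=\bar u$, inequality (6) yields

$$
\|\dot y\|\le Hp_0s+V(1-p_0-s^2).
\tag{7}
$$

The right side is at most $H/4+V$, which already gives the bound of Mondal and Shihab.

To obtain $C$, rewrite the right side of (7) as

$$
(H+V)p_0s+V\bigl[1-p_0-s(s+p_0)\bigr].
$$

The bracket is nonnegative because $s(s+p_0)\le s\le1-p_0$. Using $H+V\le4C$ and $V\le C$, we get

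$$
\|\dot y\|\le C(1-p_0-s^2+3p_0s)
=C\bigl[1-(p_0-s)^2-p_0(1-p_0-s)\bigr]\le C .
$$

Integration gives the third term of (5), so $\|h_{S,X}-h_{S,X'}\|\le\omega$. The error floor follows from

$$
\|T(X)-T(X')\|\le\|T(X)-h_{S,X}\|+\omega+\|h_{S,X'}-T(X')\| .
$$

### A.2 Optimality of the query coefficient

Take $d_k=2$, $d_v=1$, $K>0$, and $Z>0$. Use one-token inputs $x=(\theta,1)$ with query, key, and value matrices

$$
W^Q=I,\qquad W^K=\sqrt2\,(\log Z)\,e_2e_2^\top,\qquad W^V=-He_2^\top .
$$

For every $\theta$, the partition is $Z$ and the frozen output is $-H$. With $\tau=K\theta/\sqrt2$, the bound (5) therefore says that the prefixed output is $C$-Lipschitz in $\tau$.

For $Z=1$, the single slot $(Ke_1,V)$ gives

$$
y=\frac{-H+Ve^\tau}{1+e^\tau},\qquad \frac{dy}{d\tau}\Big|_{\tau=0}=\frac{H+V}{4}.
$$

For general $Z$, the two slots $(Ke_1,V)$ and $(-Ke_1,-V)$ give

$$
y=\frac{-HZ+2V\sinh\tau}{Z+2\cosh\tau},\qquad \frac{dy}{d\tau}\Big|_{\tau=0}=\frac{2V}{Z+2}.
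$$

The last derivative tends to $V$ as $Z\downarrow0$. Every valid coefficient is therefore at least $\max\{V,(H+V)/4\}$. ∎
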